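# The horizon of lookahead identification: exact exponents and adaptive stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

In lookahead identification, a learner facing $K$ adversarial arms under bandit feedback must stop, choose a future window, and name an arm whose average reward on that window is within $\varepsilon$ of the best. We ask how many rounds this takes when $\varepsilon$ is fixed and $K$ grows. For stochastic identification, and for adversarial regret minimization, the answer is $\Theta(K)$.

We determine the answer up to a constant factor for every $\varepsilon\in(0,1)$ that is not the reciprocal of an integer. With $n=\lfloor 1/\varepsilon\rfloor$, it is

$$
\Theta\big(K(\log K)^{\kappa_n}\big),\qquad \kappa_n=n+1-\min_{a\in\mathbb N}\Big(a+\frac na\Big).
$$

Thus linearly many rounds suffice when $\varepsilon>1/3$ and do not suffice when $\varepsilon<1/3$. Just below this threshold the answer is $\Theta(K\sqrt{\log K})$.

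Finally, we show that the optimal learner must choose its window from the data. If the window is declared in advance, as in previous algorithms for the task, the answer is $\Theta(K(\log K)^{n-1})$ and the threshold moves from $1/3$ to $1/2$.

## 1 Introduction

A basic measure of difficulty in best-arm identification (BAI) is the number of rounds needed to reach a given accuracy. With $K$ stochastic arms and fixed accuracy, this number is $\Theta(K)$ (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). With adversarial rewards, $\Theta(K)$ rounds also suffice to bring the average regret below any fixed level (Audibert and Bubeck, 2009). In both problems the first algorithms paid an extra factor of $\log K$, which was later removed.

Brukhim, Cesa-Bianchi and Ciliberto (2026) introduced *lookahead BAI* as an identification task for adversarial bandits. The learner picks a future window and commits to an arm, which is compared with the best arm of that window. They study accuracy and memory when the horizon $T$ is much larger than $K$. We study the opposite end: **what is the shortest horizon that allows error $\varepsilon$?**

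Here logarithmic factors are necessary, and they come with fractional exponents. For $1/(n+1)<\varepsilon<1/n$, the shortest horizon is $\Theta(K(\log K)^{\kappa_n})$, where

$$
\kappa_n=\max_{c\in\{0,\dots,n-1\}}\frac{c\,(n-1-c)}{c+1}. \tag{1}
$$

Substituting $a=c+1$ gives the formula in the abstract. It also shows that $0\le(\sqrt n-1)^2-\kappa_n\le1/\sqrt n$.

The following informal picture explains (1). Whenever a commitment would lose more than $\varepsilon$, a better arm exists, and the learner can try to catch up with it. This can happen at most $n$ times. One way to catch up is to run a no-regret algorithm, which shortens the window by a factor of $\log K$. The other is to keep the window length $\ell$ and find the arm by luck, which has probability about $\ell/K$.

The worst order for the learner is $d$ shortenings followed by $c+1=n-d$ lucky steps. There are then $T/\ell=\log^dK$ windows, and one of them must supply all the luck. This requires $(\ell/K)^{c+1}\log^dK\gtrsim1$, that is, $T\gtrsim K(\log K)^{cd/(c+1)}$.

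**Adaptive stopping.** The definition of lookahead BAI lets the window depend on the observations. The algorithms of Brukhim et al. do not use this freedom, and their memory lower bound assumes a stopping time declared in advance. A learner that declares its window cannot wait for luck. We show that this restriction costs a factor of $\Omega((\log K)^{2\sqrt n-2})$ in the horizon.

| Accuracy $\varepsilon$ | Adaptive window (Theorems 2, 6) | Declared window (Theorem 10) |
|---|---|---|
| $(1/2,\,1)$ | $K$ | $K$ |
| $(1/3,\,1/2)$ | $K$ | $K\log K$ |
| $(1/4,\,1/3)$ | $K\log^{1/2}K$ | $K\log^2K$ |
| $(1/5,\,1/4)$ | $K\log K$ | $K\log^3K$ |
| $(1/6,\,1/5)$ | $K\log^{3/2}K$ | $K\log^4K$ |
| $(1/7,\,1/6)$ | $K\log^{2}K$ | $K\log^5K$ |
| $(1/8,\,1/7)$ | $K\log^{8/3}K$ | $K\log^6K$ |
| $(\frac1{n+1},\,\frac1n)$ | $K\log^{\kappa_n}K$ | $K\log^{n-1}K$ |

**Table 1: Summary of results.** Each entry is the shortest horizon, up to factors depending only on $\varepsilon$.

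### 1.1 Prior work

**Adversarial identification.** Abbasi-Yadkori et al. (2018) study identification of the best arm in hindsight. For the lookahead task, Brukhim et al. (2026) state an upper bound of $O(1/\sqrt{\log T})$ on the error when $K=\tilde O(T^{1/4})$, and a lower bound of $\Omega(1/\log T)$ for two arms. We use their model but none of their theorems.

**Selective learning.** Prediction on a window of the learner's choice goes back to Drucker (2013) and Qiao and Valiant (2019). The full-information version of lookahead BAI is called selective learning. For it, Qiao and Valiant (2021) obtain error $O((\log\log K+\log\log T)/\log T)$ by running a no-regret algorithm at a random time scale. They prove a lower bound of $\Omega(\min\{1,\log\log K/\log T\})$ when the window is declared or $K\ge T^{\omega(\log\log T)}$.

Their upper-bound argument, combined with the delayed-feedback bandit algorithm of Zimmert and Seldin (2020), gives horizon $O(K\log^{n-1}K)$, as we show in Section 3. This is the best bound we know how to extract from earlier work, and Theorem 2 improves it for every $\varepsilon<1/2$. We know of no published lower bound that is superlinear in $K$.

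**Techniques.** Our multiplicative betting rule is the Prod update of Cesa-Bianchi et al. (2007), with the unbalanced initialization that Even-Dar et al. (2008) and Sani et al. (2014) use to protect a default action. Locating an item by its row and column comes from group testing (Phatarfod and Sudbury, 1994). Peng and Rubinstein (2023) use separate procedures for instances with many and with few good experts. Our lower bound uses the standard fact that one of $K$ random arms is perfect on any $\Theta(\log K)$ given blocks. The new ingredients are the recursive stopping rule of Section 2 and the nested decoys of Section 2.1.

## 2 Lookahead BAI with the shortest horizon

An instance is a matrix $X\in[0,1]^{T\times K}$ fixed in advance. In round $t$ the learner queries one arm $i$ and sees $X_{t,i}$. For an interval $I$ of rounds, write

$$
\mu_i(I)=\frac1{|I|}\sum_{t\in I}X_{t,i},\qquad \mu^*(I)=\max_i\mu_i(I).
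$$

**Definition 1 (Horizon of lookahead BAI).** After some number $t_0\ge0$ of rounds, the learner stops. It outputs an arm $\hat i$ and a nonempty window $I=\{t_0+1,\dots,t_0+w\}\subseteq[T]$. Its error is $\mathrm{err}=\mu^*(I)-\mu_{\hat i}(I)$. We let $T^\star(K,\varepsilon)$ be the least $T$ for which some randomized learner has $\mathbb E[\mathrm{err}]\le\varepsilon$ on every instance.

Throughout, $n\ge1$ is a fixed integer, $\eta\le1/4$ is a fixed power of $1/2$, and $\lambda=\ln K$. Hidden constants depend only on $n$ and $\eta$, and $K$ is sufficiently large.

**Parallel queries.** Our algorithm runs fewer than $M=2^{n+1}$ procedures at a time. We group the rounds into *ticks* of $M$ consecutive rounds. In each tick, a fresh uniformly random cyclic shift assigns the rounds to $M$ slots, and each procedure uses one slot. A procedure therefore has one query per tick, answered at a uniformly random round of that tick. Until Section 2.1, intervals consist of whole ticks and lengths are measured in ticks.

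**Bettors.** A *bettor* is a procedure that is given an interval $I$ and a *price* $u\in[0,1]$. It places *bets* $(J,a,\beta)$, each consisting of a window $J\subseteq I$, an arm $a$ and a stake $\beta\ge0$. Its windows are disjoint, and each bet is placed just before its window starts. Its *gain* is

$$
G=\sum_{(J,a,\beta)}\beta\,\big(\mu_a(J)-u\big).
$$

The algorithm makes many *offers* $(I,a,\pi)$. Such an offer is a proposal to output $(I,a)$, and it is accepted with probability $\pi$. To compensate for the risk that $I$ contains a much better arm, the offer starts two bettors on $I$, called *dense* and *sparse*. They profit when such an arm exists, and their bets become further offers.

> **Algorithm 1: Lookahead BAI with adaptive stopping**
>
> **Given:** $K,n,\eta$ and a constant $\alpha>0$. Let $u_k=k/(n+1)$.
>
> 1. Let $L$ be the least power of two with $L\ge K\lambda^{\kappa_n}$. Split the first $RL$ ticks into $R=\lceil1/(\alpha\eta)\rceil$ windows of length $L$.
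> 2. Just before each such window $I$, make the offer $(I,1,\alpha)$, of depth $0$.
> 3. Whenever an offer $(I,a,\pi)$ of depth $k<n$ is made, start the two bettors of Lemma 3 on $I$, with price $u_{k+1}$ and fresh coins. Each bet $(J,a',\beta)$ that they place becomes an offer $(J,a',\pi\beta)$ of depth $k+1$.
> 4. Before each tick, use a fresh coin to accept at most one of the offers just made, each with its stated probability. If one is accepted, output its window and arm.
> 5. If no offer is ever accepted, output arm $1$, with the next round as the window.

Label each bettor, and the offers it makes, by the sequence of types (dense or sparse) along its ancestry. There are fewer than $M$ labels, and offers with the same label have disjoint windows. Hence one slot per label suffices, and every tick lies in the windows of fewer than $M$ offers.

**Theorem 2 (Upper bound).** *For a suitable constant $\alpha$, Algorithm 1 uses $O(K\lambda^{\kappa_n})$ rounds and has expected error at most $\frac1{n+1}+9\eta$ on every instance. Consequently, for every fixed $\varepsilon>1/(n+1)$,*

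$$
T^\star(K,\varepsilon)=O\big(K(\log K)^{\kappa_n}\big).
$$

The proof rests on the following lemma, which supplies the two bettors. Their stakes are controlled by the polynomials

$$
\Phi_k(z)=1+\sum_{c=0}^{k-1}z^{c+1}\lambda^{c(k-1-c)},\qquad 0\le k\le n.
$$

**Lemma 3.** *There is a constant $C\ge1$ with the following property. Let $u\in[0,1]$, let $|I|=\ell\in[\sqrt K,K^2]$ be a power of two, and put $z=K/\ell$. There are two bettors on $I$ with price $u$ such that, on every instance:*

*(a) their total gain $G$ satisfies $\mathbb E[G]\ge\mathbf 1\{\mu^*(I)\ge u+6\eta\}-K^{-2}$;*

*(b) their stakes sum to at most $C(1+z)$;*

*(c) for every bet $(J,a,\beta)$, the length $|J|$ is a power of two, $|J|\ge\ell/\lambda^3$, and*

$$
\beta\,\Phi_{k-1}(K/|J|)\le C\,\Phi_k(z)\qquad\text{for all }1\le k\le n.
$$

We use two subroutines, whose analyses are deferred to Appendix A. Let $B$ be the least power of two with $B\ge32\lambda/\eta^2$.

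**Claim 4 (Contest).** *Let an interval $I$ be split into equal batches $J_1,\dots,J_B$. Suppose we are given $p$ lists of $q$ arms each, with repetitions allowed. Assume that $2\le q\le K$, that $pB$ divides $|I|$, and that $pq\le\eta^2|I|/64$. There is a procedure, with one query per tick, that for each list $r$ nominates an arm $a_{r,b}$ before batch $b$ and records a number $y_{r,b}\in[0,1]$ after it, such that:*

*(i) given the history up to and including the nominations for batch $b$, the mean of $y_{r,b}$ is $\mu_{a_{r,b}}(J_b)$;*

*(ii) the score $y_r=\frac1B\sum_by_{r,b}$ satisfies $\mathbb E[y_r]\ge\mu_i(I)-\eta$ for every arm $i$ on list $r$;*

*(iii) the joint law of the scores of the lists other than $r$ does not depend on the contents of list $r$.*

*The same holds when a tick is a single round.*

**Claim 5 (Betting on one arm).** *Given an interval $I$ with $|I|\ge K^{1/3}$, an arm $a$ and a price $u$, there is a bettor with*

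$$
\mathbb E[G]\ge\eta\,\mathbf 1\{\mu_a(I)\ge u+4\eta\}-K^{-4}.
$$

*Each of its bets belongs to a phase $j\in\{1,\dots,\lceil4\lambda\rceil\}$. In phase $j$, stakes are at most $e^{1-j}$, and the window length is a power of two that is $\Theta(|I|/j^2)$.*

We also use two elementary facts. The first is

$$
\ln(1+\eta g)\ge\eta g-\eta^2\quad\text{for }|g|\le1. \tag{2}
$$

The second is that, for a random variable $Z\in[0,1]$ and $x\ge0$,

$$
\mathbb E[Z]\ge x+\eta\quad\Longrightarrow\quad\Pr[Z>x]\ge\eta. \tag{3}
$$

**Proof of Lemma 3.** Split $I$ into $m=2/\eta$ equal *segments*. Let $q$ be the largest power of two with $q\le\frac\eta8\sqrt{\ell/m}$. A *random array* is a $q\times q$ array of independent uniformly random arms. Claim 4 applies on any segment, with the rows or the columns of the array as the lists.

Call a segment *crowded* if, in a contest on that segment among the rows of a random array, some row scores at least $u+3\eta$ with probability at least $\eta^2/4$. This is a deterministic property of the instance. The dense bettor will profit when some segment is crowded, and the sparse bettor when none is. We first describe them with unscaled stakes.

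*The dense bettor.* It picks a uniformly random segment and runs a contest there among the rows of a random array. It keeps weights

$$
W_{r,0}=K^{-5},\qquad W_{r,b}=W_{r,b-1}\big(1+\eta(y_{r,b}-u)\big),\qquad W_b=\sum_rW_{r,b}.
$$

Before batch $b$, it draws a row $r$ with probability $W_{r,b-1}/W_{b-1}$. It bets on $a_{r,b}$ over $J_b$, with stake $\frac1B\cdot\frac{W_{b-1}}{1+W_{b-1}}$.

By Claim 4(i) and the inequality $x\ge\ln(1+x)$, its expected gain is

$$
\frac1{\eta B}\,\mathbb E\sum_{b=1}^B\frac{W_b-W_{b-1}}{1+W_{b-1}}
\ \ge\ \frac{\mathbb E\ln(1+W_B)-\ln(1+W_0)}{\eta B}.
$$

Here $W_0\le K^{-4}$ and $\eta B\ge1$. If row $r$ scores at least $u+3\eta$, then (2) gives

$$
\ln W_{r,B}\ge-5\lambda+2\eta^2B\ge\eta^2B.
$$

The expected gain is therefore at least

$$
\frac{\eta^3}{4m}\,\mathbf 1\{\text{some segment is crowded}\}-K^{-4}. \tag{4}
$$

*The sparse bettor.* It picks a uniformly random set of three segments, denoted $I_1,I_2,I_3$ in time order, and one random array. It runs a contest among the rows on $I_1$ and a contest among the columns on $I_2$. Its *candidate* is the entry in the highest-scoring row and the highest-scoring column, with ties broken by index. On $I_3$ it applies Claim 5 to the candidate. Its expected gain is always at least $-K^{-4}$.

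Suppose that no segment is crowded and that $\mu_i(I)\ge u+6\eta$ for some arm $i$. Then $i$ has average at least $u+5\eta$ on at least three segments, since otherwise $\mu_i(I)<u+5\eta+2/m$. With probability at least $m^{-3}$, the segments $I_1,I_2,I_3$ all have this property. Condition on such a choice.

Fix a cell of the array, and condition on the event that it contains $i$, which has probability $1/K$. Given the whole array, the two contests are independent. So, by Claim 4(ii) and (3), the cell's row and column both score at least $u+3\eta$ with probability at least $\eta^2$.

The conditioning does not affect the entries of the other rows. Since $I_1$ is not crowded, Claim 4(iii) shows that some other row scores at least $u+3\eta$ with probability at most $\eta^2/4$. The same holds for the other columns on $I_2$. Hence the cell is selected with conditional probability at least $\eta^2/2$.

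Exactly one cell is selected, so we may sum over cells. The candidate equals $i$ with probability at least $q^2\eta^2/(2K)$. By Claim 5, the expected gain in this case is at least

$$
\frac{\eta^3q^2}{2m^3K}-K^{-4}. \tag{5}
$$

*Scaling.* Multiply the dense stakes by $4m/\eta^3=O(1)$ and the sparse stakes by $2m^3K/(\eta^3q^2)=O(z)$. Since $z\le\sqrt K$, bounds (4) and (5) give (a).

The dense stakes now sum to $O(1)$. In phase $j$ the sparse bettor places $O(j^2)$ bets, each of stake $O(ze^{-j})$. This gives (b).

For (c), the statements about $|J|$ hold by construction. Comparing terms shows that, for $1\le k\le n$ and $x\ge1$,

$$
\lambda^{-1}\Phi_{k-1}(\lambda z)\le\Phi_k(z),\qquad
z\,\Phi_{k-1}(z)\le\Phi_k(z),\qquad
\Phi_{k-1}(xz)\le x^n\Phi_{k-1}(z).
$$

A dense bet has $\beta=O(1/\lambda)$ and $K/|J|=O(\lambda z)$, so the first and third inequalities give (c). A sparse bet in phase $j$ has $\beta=O(ze^{-j})$ and $K/|J|=O(j^2z)$. The second and third inequalities give

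$$
\beta\,\Phi_{k-1}(K/|J|)=O(j^{2n}e^{-j})\,\Phi_k(z)=O(\Phi_k(z)).\qquad\blacksquare
$$

We can now analyze Algorithm 1.

**Proof of Theorem 2.** Set $\alpha=\eta/(MC^{n+1}(n+1))$. The algorithm needs $MRL+1=O(K\lambda^{\kappa_n})$ rounds. For the analysis, let offers continue to be made after one has been accepted, so that the offers do not depend on the acceptance coins.

*All acceptance probabilities are small.* Write an offer as $o=(I_o,a_o,\pi_o)$, and put $z_o=K/|I_o|$. By induction on the depth, every window has length in $[L/\lambda^{3n},L]$, so Lemma 3 always applies.

By (1), every term of $\Phi_n(K/L)$ is at most $1$, so $\Phi_n(K/L)\le n+1$. Induction with Lemma 3(c) shows that every offer of depth $k$ satisfies

$$
\pi_o\,\Phi_{n-k}(z_o)\le\alpha C^k(n+1)\le\frac{\eta}{MC}. \tag{6}
$$

In particular, the probabilities in Step 4 sum to at most one.

*Splitting the error.* Let $s_o$ be the number of ticks preceding $I_o$. Let $\tau$ be the value of $s_o$ for the first accepted offer, with $\tau=\infty$ if there is none. Put $\theta=\frac1{n+1}+6\eta$. For an offer of depth $k$, define

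$$
\chi_o=\mathbf 1\{\mu^*(I_o)\ge u_{k+1}+6\eta\},\qquad g_o=\mu_{a_o}(I_o)-u_k.
$$

Since $u_k+\theta=u_{k+1}+6\eta$, we have $\mu^*(I_o)-\mu_{a_o}(I_o)-\theta\le\chi_o-g_o$. Therefore

$$
\mathbb E\big[(\mathrm{err}-\theta)\mathbf 1\{\tau<\infty\}\big]\le\mathbb E\sum_o\mathbf 1\{\tau\ge s_o\}\,\pi_o(\chi_o-g_o). \tag{7}
$$

At depth $0$ we have $g_o\ge0$, and at depth $n$ we have $\chi_o=0$. Every offer $o'$ of positive depth comes from a bet on behalf of a parent offer $o$, and $\pi_{o'}=\pi_o\beta_{o'}$. Grouping each $g_{o'}$ with the parent's $\chi_o$ bounds the right side of (7) by

$$
\mathbb E\sum_{o:\ \mathrm{depth}<n}\pi_o\Big(\mathbf 1\{\tau\ge s_o\}\chi_o-\sum_{o'\text{ child of }o}\mathbf 1\{\tau\ge s_{o'}\}\beta_{o'}g_{o'}\Big). \tag{8}
$$

*Cancellation.* Replace $\mathbf 1\{\tau\ge s_{o'}\}$ by $\mathbf 1\{\tau\ge s_o\}$ in (8). This affects only the offers $o$ with $s_o\le\tau<s_o+|I_o|$, of which there are fewer than $M$. By Lemma 3(b), each affected term changes by at most $\pi_oC(1+z_o)$. For $k<n$ we have $1+z_o\le\Phi_{n-k}(z_o)$, so by (6) the total change is at most $\eta$.

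After the replacement, (8) reads

$$
\mathbb E\sum_{o:\ \mathrm{depth}<n}\mathbf 1\{\tau\ge s_o\}\,\pi_o(\chi_o-G_o),
$$

where $G_o$ is the total gain of the two bettors started by $o$. The offer $o$ and the event $\{\tau\ge s_o\}$ are determined before these bettors start. The bettors use only fresh coins and the shifts inside $I_o$. Hence Lemma 3(a) applies conditionally, and each offer contributes at most $K^{-2}$. There are at most $MRL=o(K^2)$ offers, so their total contribution is at most $\eta$.

Finally, the offers of depth $0$ ensure that $\Pr[\tau=\infty]\le(1-\alpha)^R\le\eta$. Altogether, $\mathbb E[\mathrm{err}]\le\theta+3\eta$. $\blacksquare$

Every offered window has length at least $T/\mathrm{polylog}(T)$, and Step 5 could equally use $L$ further ticks. So the theorem also holds if windows must have length $\Omega(\sqrt T)$, as they do in the algorithms of Brukhim et al. (2026).

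### 2.1 Lower bounds

The next theorem matches Theorem 2, with no restriction on the stopping rule or the window length.

**Theorem 6 (Lower bound).** *For every fixed $\varepsilon<1/n$, we have $T^\star(K,\varepsilon)=\Omega\big(K(\log K)^{\kappa_n}\big)$.*

The hard instance has $n$ tiers of arms, with tier $k$ paying either $0$ or $k/n$. In the lower tiers, good arms are plentiful but unpredictable. In the upper tiers they are rare, and a learner might wait until it hits one. To defeat this, most such hits will be decoys, which appear only while a better arm is present.

**The instance.** Time is again measured in rounds. Fix $c\in\{0,\dots,n-1\}$ and put $d=n-1-c$. Let $\ell\in[\sqrt K,\xi K]$ be an integer. Here $\xi>0$ is a small constant, on which hidden constants do not depend until it is fixed at the end of the proof. Set

$$
b=\Big\lfloor\frac{\eta\lambda}{4\ln(1/\eta)}\Big\rfloor,\qquad
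\ell_k=\begin{cases}b^{\,d-k}\ell,&0\le k\le d,\\ (4/\eta)^{k-d}\ell,&d\le k\le n,\end{cases}
\qquad T=\ell_0,
$$

$$
N=\Big\lfloor\frac K{2n}\Big\rfloor,\qquad \nu=\frac1{8\ell_n},\qquad \rho=\frac2{\eta\nu N}=O(\ell/K).
$$

We take $\xi$ small enough that $\rho\le1$. Then $1/N\le\nu\le\eta/2$.

Each tier $k\in[n]$ consists of an *even* group and an *odd* group of $N$ arms. Any remaining arms form tier $0$ and always pay $0$. The *spans* of tier $k\ge1$ are the intervals $(s\ell_k,(s+2)\ell_k]$ for $s=0,1,\dots$, and each belongs to the group with the parity of $s$. Thus the spans of one group are disjoint.

In each span, some arms of its group are *on*, and these pay $k/n$ throughout the span. All other rewards are $0$, and only the first $T$ rounds are used.

For $d<k<n$, the *parent* of the tier-$k$ span $S$ with index $s$ is the tier-$(k+1)$ span with index $\lfloor s\ell_k/\ell_{k+1}\rfloor$. Call a window *$k$-short* if its length is at most $2\ell_k/\eta$. Since $\ell_{k+1}=4\ell_k/\eta$, the parent contains $S$, and it contains every $k$-short window whose first round lies in $S$.

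The arms that are on are determined by the following independent choices.

- In a span of tier $k\le d$, each arm of the group is on with probability $\eta$.
- A span of tier $k>d$ has a *leader* with probability $\rho^{k-d-1}$. The leader is a uniformly random arm of the group, and it is on.
- In a span of tier $k$ with $d<k<n$, each arm of the group is *marked* with probability $\nu$. If some arm is on in the parent span, then all marked arms are on as well. These are the decoys.

By averaging over the learner's coins, it suffices to bound the expected error of a deterministic learner on this random instance. Fix one, and let $(t_0,w,\hat i)$ be its output. The *current span* is the span of the group of $\hat i$ that contains round $t_0+1$, if there is one. The output is *live* if $\hat i$ is on in the current span. The following claims are proved in Appendix A.

**Claim 7.** *With probability at least $1-\eta$, for every $0\le k\le d$ and every $k$-short window in $[T]$, some arm pays $(k+1)/n$ throughout the window.*

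**Claim 8.** *With probability at most $\eta$, the output is live, its tier $k$ satisfies $d<k<n$, and no arm is on in the parent of the current span.*

**Claim 9.** *For each span $S$ of tier $n$, the probability that the output is live with current span $S$ is at most $3\rho^c\ell_n/N$.*

**Proof of Theorem 6.** Let $I$ be the output window and $k$ the tier of $\hat i$. Let $p_{\rm top}$ be the probability that the output is live and $k=n$.

Let $F$ be the contribution to $\mu_{\hat i}(I)$ of the rounds outside the current span. Any other span of the group of $\hat i$ that meets $I$ lies entirely after $t_0$. The random choices for a span affect rewards only inside it, so the choices for these later spans are independent of the output. In each of them, $\hat i$ is therefore on with conditional probability at most $\max\{\eta,\nu+1/N\}=\eta$. Hence $\mathbb E[F]\le\eta$.

With probability at least $1-2\eta-p_{\rm top}$, the event of Claim 7 holds, the event of Claim 8 fails, and the output is not a live arm of tier $n$. Assume all three. There are two cases.

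- *The output is not live, or $I$ is not $k$-short.* The current span then contributes at most $\eta$ to $\mu_{\hat i}(I)$. Every window is $0$-short, so $\mu^*(I)\ge1/n$. The error is at least $1/n-\eta-F$.
- *The output is live and $I$ is $k$-short.* Then $k<n$, and some arm pays $(k+1)/n$ throughout $I$. For $k\le d$ this follows from Claim 7. For $k>d$, take an arm that is on in the parent of the current span. The error is at least $1/n$.

The error is never negative, so

$$
\mathbb E[\mathrm{err}]\ge\frac1n-4\eta-p_{\rm top}. \tag{9}
$$

At most $T/\ell_n+1$ spans of tier $n$ meet $[T]$. Claim 9 therefore gives

$$
p_{\rm top}\le\frac{3\rho^c(T+\ell_n)}N=O\big((\ell/K)^{c+1}\lambda^d\big).
$$

Choose $\ell=\lfloor\xi K\lambda^{-d/(c+1)}\rfloor$, with $\xi$ small enough that $p_{\rm top}\le\eta$. Every learner then has worst-case expected error at least $1/n-5\eta$ at the horizon

$$
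T=b^d\ell=\Theta\big(K\lambda^{cd/(c+1)}\big),
$$

and hence at every shorter horizon. To finish, take $5\eta<1/n-\varepsilon$ and let $c$ attain the maximum in (1). $\blacksquare$

## 3 Lookahead BAI with a declared window

Define $T^{\rm dec}(K,\varepsilon)$ as in Definition 1, but require the learner to draw $(t_0,w)$ before the first round. The queries and the output arm may still depend on the observations.

**Theorem 10 (Declared windows).** *For every fixed $\varepsilon\in(\frac1{n+1},\frac1n)$, we have $T^{\rm dec}(K,\varepsilon)=\Theta\big(K(\log K)^{n-1}\big)$.*

**Proof.** The upper bound follows the telescoping argument of Qiao and Valiant (2021). Let $K'$ be the least power of two with $K'\ge64K/\eta^2$, and let $T=K'B^{n-1}$. For $0\le k\le n$, split $[T]$ into $B^k$ equal blocks of *level* $k$. Let $\phi_k$ be the average of $\mu^*$ over these blocks.

The learner draws $k$ uniformly from $\{0,\dots,n\}$ and declares a uniformly random block of level $k$. If $k=0$, it outputs any arm, with error at most $\phi_0$.

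If $k\ge1$, it runs the contest of Claim 4 on the enclosing block of level $k-1$, with a single list containing all $K$ arms. When the declared block is reached, it outputs the nominated arm. By Claim 4(i) and (ii), its expected error is at most $\phi_k-\phi_{k-1}+\eta$. Averaging over $k$ gives error at most $\frac{\phi_n}{n+1}+\eta$, which is below $\varepsilon$ for small $\eta$.

For the lower bound, use the instance of Section 2.1 with $c=0$ and $\ell=\lfloor\xi K\rfloor$, so that $T=\Theta(K\lambda^{n-1})$. Once the learner's coins are fixed, so is $t_0$. At most two spans of tier $n$ can then be the current span. Claim 9 gives $p_{\rm top}\le6\ell_n/N\le\eta$ for small $\xi$. By (9), the expected error is at least $1/n-5\eta$, which exceeds $\varepsilon$ for small $\eta$. $\blacksquare$

**Adaptive vs. declared windows.** The theorems also determine the limiting error at a given horizon. Let $T=K(\log K)^x$, where $\kappa_n<x<\kappa_{n+1}$. By Theorems 2 and 6, the minimax error converges to exactly $1/(n+1)$ as $K\to\infty$. For large $x$ this is about $(1+\sqrt x)^{-2}$. With a declared window and non-integer $x>0$, the limit is $1/(\lfloor x\rfloor+2)$. Likewise, if $T/K\to\infty$ and $T/K=(\log K)^{o(1)}$, the two limits are $1/3$ and $1/2$, although the minimax average regret already tends to zero.

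Our results do not cover the boundary values $\varepsilon=1/n$ for $n\ge2$. There they only place $T^\star$ between the orders $K(\log K)^{\kappa_{n-1}}$ and $K(\log K)^{\kappa_n}$. The best dependence of the constants on $\varepsilon$ also remains open.

## Appendix A. Deferred proofs

The only external result that our proofs use is the following.

**Theorem 11 (Zimmert and Seldin, 2020, Theorem 1).** *Consider a bandit problem with $q\ge2$ actions and $H$ steps, in which the rewards lie in $[0,1]$ and both the rewards and the feedback delays are fixed in advance. If the delays sum to $\Delta$, there is an algorithm with expected regret at most $4\sqrt{qH}+\sqrt{8\Delta\ln q}$.*

**Proof of Claim 4.** Run an independent copy of the algorithm of Theorem 11 for each list, with the $q$ positions of the list as its actions. Each copy makes $H=|I|/p$ steps, $H/B$ of them in each batch. It receives the feedback from a batch only when that batch ends, so $\Delta\le H^2/B$.

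No feedback arrives during a batch, so all actions for the batch can be generated before it starts. Let $a_{r,b}$ be the arm of a uniformly random step of copy $r$ in batch $b$. Then assign the steps of all copies to the ticks of $J_b$ by a fresh uniformly random bijection. Let $y_{r,b}$ be the reward observed at the nominated step.

Each step is carried out at a uniformly random round of $J_b$, independent of its action. This proves (i).

Now condition on the rounds assigned to all steps. Each copy faces a fixed reward sequence and is unaffected by the other lists, which proves (iii). By Theorem 11, its expected average regret is at most

$$
4\sqrt{pq/|I|}+\sqrt{8\ln q/B}\le\eta.
$$

Averaged over the assignment, the mean reward of a fixed arm $i$ along the copy's steps is $\mu_i(I)$. Also, $\mathbb E[y_r]$ equals the copy's expected average reward. This proves (ii). $\blacksquare$

**Proof of Claim 5.** Let $j_0=\lceil4\lambda\rceil$, and let $w_j$ be the largest power of two with $w_j\le\eta^2|I|/(4j^2)$. The bettor queries $a$ in every tick of $I$. It starts in phase $j_0$ with wealth $W=e^{-j_0}\le K^{-4}$.

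In phase $j$, it repeatedly stakes $\eta W$ on $a$ over the next $w_j$ ticks. After each bet it updates $W\leftarrow W(1+\eta g)$, where $g$ is the observed average reward on those ticks minus $u$. As soon as $W\ge e^{1-j}$, it moves to phase $j-1$. It stops betting with *success* when phase $1$ is completed. It stops with *failure* if, before that, its next window does not fit inside $I$. The bounds on stakes and lengths are immediate.

Observed averages are conditionally unbiased, so $\mathbb E[G]=\mathbb E[W_{\rm final}]-e^{-j_0}$. The wealth stays positive and is at least $1$ on success. Hence

$$
\mathbb E[G]\ge\Pr[\text{success}]-K^{-4}.
$$

Phase $j$ starts with $W\ge e^{-j}$, and $W\le e^{2-j}$ throughout it. By (2), its bets satisfy $\sum(g-\eta)\le2/\eta$, whether or not the phase is completed. Weighting by window length and summing over phases gives

$$
\sum_{\text{bets}}|J|\,(g-\eta)\le\frac2\eta\sum_jw_j\le\eta|I|.
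$$

On failure, the bets cover all but at most $w_1\le\eta|I|$ ticks. The observed average on $I$ is then at most $u+3\eta$. If $\mu_a(I)\ge u+4\eta$, then by (3) the observed average exceeds $u+3\eta$ with probability at least $\eta$. In that event the bettor succeeds. $\blacksquare$

**Proof of Claim 7.** Let $k<d$. The even spans of tier $k+1$ partition time. A $k$-short window has length at most $(b/\eta)\cdot2\ell_{k+1}$, so it meets at most $b/\eta+1\le2b/\eta$ of them. Independently, each arm of the even group is on in all these spans with probability at least $\eta^{2b/\eta}\ge K^{-1/2}$. A union bound over tiers and windows gives failure probability at most $nT^2e^{-N/\sqrt K}\le\eta$.

A $d$-short window has length at most $\ell_{d+1}$, so it lies inside a span of tier $d+1$. Every such span has a leader. $\blacksquare$

**Proof of Claim 8.** Fix a span $S$ of tier $k$ with $d<k<n$, its parent $P$, and an arm $i$ of the group of $S$. Let $E_{S,i}$ be the event that $\hat i=i$ and $S$ is the current span. Let $A_{S,i}\subseteq E_{S,i}$ be the event that, in addition, $i$ is the leader of $S$ and no arm is on in $P$.

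The event in the claim is the union of the $A_{S,i}$, and the events $E_{S,i}$ are disjoint. It therefore suffices to prove

$$
\Pr[A_{S,i}]\le\eta\,\Pr[E_{S,i}]. \tag{10}
$$

Draw all the random choices $\omega$ conditionally on $i$ being the leader of $S$. The conditioning event has probability $\rho^{k-d-1}/N$. Obtain $\omega'$ from $\omega$ by three changes:

1. Redraw the leader of $S$, including whether it exists, from its original law.
2. Mark $i$ in $S$.
3. Give $P$ a fresh uniformly random leader.

By independence, $\omega'$ has the original law conditioned on $i$ being marked in $S$ and $P$ having a leader. That event has probability $\nu\rho^{k-d}$.

Suppose that $\omega\in A_{S,i}$. We show that the learner behaves identically on $\omega'$ with probability at least $1/2$. Arm $i$ remains on in $S$, now as a decoy, so no arm is switched off anywhere. Arms are switched on only in $P$ and its descendants, and all these spans lie inside $P$.

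Call the marks of a span *unused* if no arm is on in its parent under $\omega$. Reveal $\omega$ from tier $n$ downwards, omitting the unused marks. This determines the instance, and hence the learner's run. The unused marks remain independent, each present with probability $\nu$.

Consider a query made in this run. Its answer changes under $\omega'$ only if the queried arm is the new leader of $P$ or of $S$, or if it carries an unused mark in the span of the query. This has conditional probability at most $1/N+\nu\le2\nu$. The run makes at most $2\ell_n$ queries during $P$. So, with probability at least $1-4\nu\ell_n=1/2$, no answer changes and $\omega'\in E_{S,i}$. Therefore

$$
\Pr[E_{S,i}]\ \ge\ \nu\rho^{k-d}\Pr[\omega'\in E_{S,i}]\ \ge\ \frac{\nu\rho^{k-d}}2\cdot\frac{\Pr[A_{S,i}]}{\rho^{k-d-1}/N}\ =\ \frac{\Pr[A_{S,i}]}\eta,
$$

which is (10). $\blacksquare$

**Proof of Claim 9.** In tier $n$ only leaders are on, and $S$ has a leader with probability $\rho^c$. Condition on this event, and on all random choices except the leader's identity. The identity is then uniform among $N$ arms, and it affects only the rewards of the group of $S$ during $S$.

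Run the learner with those rewards set to zero and all other rewards unchanged. It queries at most $2\ell_n$ arms during $S$ and outputs one arm. If the leader is none of these arms, then the true run is identical and does not output the leader. The probability in question is thus at most $\rho^c(2\ell_n+1)/N\le3\rho^c\ell_n/N$. $\blacksquare$
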